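# The Limits of Entropic Independence: A Threshold at Block Size $k^{1-\alpha}$ for Fractionally Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Anari, Jain, Koehler, Pham and Vuong showed that resampling $s$ of the $k$ elements of an $\alpha$-fractionally log-concave distribution contracts relative entropy at rate $\Omega((s/k)^{1/\alpha})$. They gave matching examples when $1/\alpha$ is an integer. We treat every fixed non-integer $1/\alpha$ and all $s\ge\lfloor1/\alpha\rfloor$, and find a threshold at $s=k^{1-\alpha}$. Above it, an explicit distribution attains their rate up to a constant. Polynomially below it, the rate improves by a polynomial factor for every $\alpha$-fractionally log-concave distribution.

For $1/2<\alpha<1$, among such distributions whose links have single-site spectral gaps of optimal order, the worst single-site modified log-Sobolev constant is $k^{-(2-\alpha)\pm o(1)}$. In contrast, if one assumes only entropic independence of all links, the local-to-global bound is exactly optimal at every block size.

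## 1 Introduction

Let $\mu$ be a probability distribution on $\binom{[n]}k$, with generating polynomial $g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$. It is *$\alpha$-fractionally log-concave* ($\alpha$-FLC) if $\log g_\mu(z_1^\alpha,\dots,z_n^\alpha)$ is concave on the positive orthant [AASV21]. A *link of rank $j$* is the law of the remaining $j$ elements after conditioning on the presence of $k-j$ given ones.

**Definition ($s$-site walk).** The $s$-site walk, or $k\leftrightarrow k-s$ down-up walk, deletes $s$ uniformly random elements of the current set. It then draws a superset of what remains with probability proportional to $\mu$.

Write $\operatorname{gap}_s$ for its spectral gap and $\rho_s$ for its modified log-Sobolev constant. With $D_{k\to k-s}$ denoting the deletion step, let $\kappa_s$ be the largest number such that for all $\nu$,
$$\mathrm{KL}(\nu D_{k\to k-s}\,\|\,\mu D_{k\to k-s})\le(1-\kappa_s)\,\mathrm{KL}(\nu\|\mu).$$

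Throughout, $\alpha\in(0,1)$ is fixed and
$$\eta=1/\alpha\notin\mathbb Z,\qquad r=\lfloor\eta\rfloor,\qquad r\le s\le k.$$
Constants $c,C>0$ and asymptotic notation may depend on $\alpha$, but not on $n,k,s,\mu$.

**Prior work on entropy contraction.** Anari, Jain, Koehler, Pham and Vuong [AJKPV21] call $\mu$ *$\eta$-entropically independent* if $D_{k\to1}$ multiplies relative entropy to $\mu$ by at most $\eta/k$. They prove that all links of an $\alpha$-FLC distribution have this property. From the property alone, the proof of their Theorem 5 gives
$$\rho_s\ge\kappa_s\ge\prod_{j=s+1}^k\Big(1-\frac\eta j\Big)=\Theta\big((s/k)^\eta\big).\tag{1}$$
This extends the log-concave case [CGM19] and parallels the spectral bound of [AL20]. It remains the general estimate in use; see [AJKPV24, Theorem 2] and [Ana26, Corollary 7].

**Prior work on tightness.** Remark 6 of [AJKPV21] matches (1) by replacing each element of a log-concave distribution with $1/\alpha$ copies, which requires $1/\alpha$ to be an integer. A recent example with bounded marginals shows that spectral independence can lose a factor $\sqrt k$ in entropy factorization [DF27, Proposition 8.1]. Neither example decides whether a fractional exponent in (1) is ever attained.

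**This work.** The answer depends on the block size. Put
$$\Delta=\max\{1,\ k^{1-\alpha}/s\}.$$

**Theorem 1.**

(a) For every $k\ge r$ there is an $\alpha$-FLC distribution such that, for all $r\le s\le k$,
$$\kappa_s\le C(s/k)^\eta\Delta^{\eta-r},\qquad \rho_s\le C\log(2k)\,(s/k)^\eta\Delta^{\eta-r}.$$
Moreover, each of its links of rank $j\ge s$ has $\operatorname{gap}_s\ge c(s/j)^r$.

(b) There is $\delta=\delta(\alpha)>0$ such that, for every $\varepsilon>0$, every $\alpha$-FLC distribution satisfies
$$\rho_s\ge\kappa_s\ge c_\varepsilon k^{-\varepsilon}(s/k)^\eta\Delta^{\delta}.$$

Thus the bound (1) on $\kappa_s$ is optimal up to a constant for $s\ge k^{1-\alpha}$, and is polynomially loose for $s\le k^{1-\alpha-\Omega(1)}$. Part (b) follows by combining the next two statements, the second applied to every link.

**Theorem 2.** Let $\mu$ be $\alpha$-FLC, $\gamma\in[r,\eta]$ and $K\ge1$. Suppose each link of rank $j\ge s$ has $\operatorname{gap}_s\ge K^{-1}(s/j)^\gamma$. Then for every $\varepsilon>0$,
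$$\kappa_s\ge c_{\gamma,\varepsilon}K^{-1}k^{-\varepsilon}(s/k)^\eta\Delta^{\eta-\gamma}.$$

By Theorem 1(a), this is sharp up to $k^{o(1)}$ when $\gamma=r$ and $K$ is a sufficiently large constant.

**Proposition 3.** There is $\gamma=\gamma(\alpha)\in[r,\eta)$ such that every $\alpha$-FLC distribution has $\operatorname{gap}_s\ge c(s/k)^\gamma$.

None of the improvement in Theorem 1(b) follows from entropic independence.

**Theorem 4.** Among distributions on $k$-sets all of whose links are $\eta$-entropically independent, the infimum of $\kappa_s$ and the infimum of $\rho_s$ both equal $\prod_{j=s+1}^k(1-\eta/j)$. This remains true for homogenizations of fully supported distributions on $\{0,1\}^k$.

**Remark.** We do not determine the best $\delta$ in Theorem 1(b); part (a) shows that $\delta\le\eta-r$. Our examples bound the constants in functional inequalities, and we claim no mixing-time lower bounds from them.

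### 1.1 Application: walks with constant block size

Theorem 1(b) and Pinsker's inequality give an $\eta'<1/\alpha$ such that the $r$-site walk of any $\alpha$-FLC distribution, started at $S_0$, mixes in
$$O\big(k^{\eta'}\log(2+\log(1/\mu(S_0)))\big)$$
steps. For non-integer $1/\alpha$, this also lowers the exponent for sector-stable polynomials in [Ana26, Corollary 7].

Now let $1/2<\alpha<1$ and $s=1$. The worst-case modified log-Sobolev exponent lies in $[2-\alpha,\,1/\alpha)$. So the exponent $1/\alpha$ can be lowered, but by at most $(1-\alpha)^2/\alpha$. If links of rank $j$ have gap $\Omega(1/j)$, the worst-case exponent is exactly $2-\alpha$.

### 1.2 Techniques

The example is a mixture of product measures, and Prékopa's theorem certifies that it is FLC. One of its configurations has relative entropy of order $k$. When only $s$ elements are free, order $k(s/k)^\eta$ of this entropy remains. That decay continues until the entropy reaches order one, at $s=k^{1-\alpha}$.

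Theorem 2 shows that the range of this decay cannot be extended. Very rare elements obey entropic independence with the integer constant $r$ in place of $\eta$, so entropy far above $k$ decays more slowly. Entropy below order one is controlled by variance. A submartingale joins the regimes.

For Proposition 3, we show that variance decay with exponent $\eta$ would force a noise stability function to be proportional to $(1+z)^\eta$. Noise stability has nonnegative Taylor coefficients, and $(1+z)^\eta$ does not. This last obstruction is familiar from entrywise powers of positive semidefinite matrices [Sch42, FH77].

### 1.3 Organization

Section 2 fixes notation. Sections 3, 4 and 5 prove Theorem 1(a), Proposition 3 and Theorem 2, respectively. The appendix proves Theorem 4.

## 2 Preliminaries

### 2.1 Down-up walks and functional inequalities

Let $h(x)=x\log x-x+1$. Draw $X\sim\mu$ and order it uniformly as $X_1,\dots,X_k$. Let $\mathcal F_j=\sigma(X_1,\dots,X_{k-j})$, so that conditioning on $\mathcal F_j$ leaves a link of rank $j$. For a function $f$ of the set $X$, put
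$$f_j=\mathbb E[f\mid\mathcal F_j],\qquad V_j(f)=\mathbb E(f-f_j)^2,\qquad H_j(f)=\mathbb E[f_j\,h(f/f_j)]\quad(f\ge0).$$
Then
$$\operatorname{gap}_s=\inf\frac{V_s}{V_k},\qquad\kappa_s=\inf\frac{H_s}{H_k},\qquad\rho_s=\inf\frac{\mathcal E_s(f,\log f)}{H_k(f)}.$$
Here, for $f=\nu/\mu>0$, the Dirichlet form is $\mathcal E_s(f,\log f)=\mathbb E[\log f(X)-\log f(Y)]$, where $X\sim\nu$ and $Y$ is one step of the walk from $X$. Our $\rho_s$ omits the factor $1/2$ used in [AJKPV21].

Jensen's inequality gives $\rho_s\ge\kappa_s$, and linearization gives $\rho_s\le2$. Entropic independence of the links gives $j(H_j-H_{j-1})\le\eta H_j$, which yields (1) for all $s\ge r$. We also use
$$V_j(\sqrt f)\le\mathbb E\big(\sqrt f-\sqrt{f_j}\big)^2\le\min\{2V_j(\sqrt f),\,H_j(f)\}.\tag{2}$$
This follows by expanding the square and using $(\sqrt x-1)^2\le h(x)$.

### 2.2 Polynomials

The class of $\alpha$-FLC distributions is closed under links and external fields [AASV21]. Let $p_i=\mathbb P[i\in X]$, and discard elements with $p_i=0$. For $\varphi\in\mathbb R^n$, write $\varphi(X)=\sum_{i\in X}\varphi_i$. If $\mu$ is $\alpha$-FLC, the Hessian and the tangent plane of $\log g_\mu(z^\alpha)$ at $z=\mathbf 1$ give
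$$\operatorname{Var}\varphi(X)\le\eta\sum_ip_i\varphi_i^2,\tag{3}$$
$$\log\mathbb Ee^{\alpha\varphi(X)}\le\alpha\sum_ip_i(e^{\varphi_i}-1).\tag{4}$$
Finally, we use the variational inequality
$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu F-\log\mathbb E_\mu e^F.\tag{5}$$

## 3 A fractionally log-concave distribution with slow entropy contraction

Let $m=\lfloor k/r\rfloor$ and $a=r\alpha\in(1/2,1)$. Take disjoint $r$-sets $P_i^0,P_i^1$ for $i\in[m]$, and a further set $P$ of size $k-rm$. Identify $\sigma\in\{0,1\}^m$ with the $k$-set $P\cup\bigcup_iP_i^{\sigma_i}$, and call $P_i^{\sigma_i}$ its $i$th block. For $\lambda>0$, define
$$\pi_\lambda(\sigma)=\frac1{Z_m(\lambda)}\int_0^\infty e^{-u}(\lambda u^{1-a})^{|\sigma|}\,du,\qquad Z_t(\lambda)=\int_0^\infty e^{-u}(1+\lambda u^{1-a})^t\,du.$$

**Lemma 5.** Every $\pi_\lambda$ is $\alpha$-FLC.

*Proof.* Up to a monomial factor, $g_{\pi_\lambda}(z^\alpha)$ equals
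$$\int_0^\infty e^{-u}\prod_{i=1}^m\Big(\prod_{l\in P_i^0}z_l^\alpha+\lambda u^{1-a}\prod_{l\in P_i^1}z_l^\alpha\Big)du.$$
A monomial with nonnegative exponents summing to at most one is concave. Each factor in parentheses is therefore concave in $(u,z)$, and the integrand is log-concave. Marginals of log-concave functions are log-concave [Pré73]. ∎

Consider a link in which $t$ blocks are *free*, meaning that none of their elements is pinned. The other blocks are determined; say $b$ of them have $\sigma_i=1$. Treat $u$ as a random variable. Its conditional density is proportional to $e^{-W}$, where
$$W(u)=u-(1-a)b\log u-t\log(1+\lambda u^{1-a}).$$
Given $u$, the free bits are independent with mean $p(u)=\lambda u^{1-a}/(1+\lambda u^{1-a})$. Let $N$ be their sum.

**Lemma 6.** In this link, $\mathbb EN\le2t\lambda(1+b)+(2t\lambda)^{1/a}$. Also, $\log Z_t(\lambda)\le2t\lambda+(2t\lambda)^{1/a}$.

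*Proof.* Put $x=\mathbb EN$. Integration by parts gives $\mathbb E[uW'(u)]=1$, that is, $\mathbb Eu=1+(1-a)(b+x)$. By Jensen's inequality,
$$x\le t\lambda(\mathbb Eu)^{1-a}\le t\lambda(1+b)+t\lambda x^{1-a}.$$
One of the last two terms is at least $x/2$, which gives the first claim. When $b=0$ we have $x=\lambda\,\partial_\lambda\log Z_t$. Integrating from $\lambda=0$ gives the second claim. ∎

*Proof of Theorem 1(a).* Take $\mu=\pi_\lambda$ with $\lambda=m^{a-1}$.

**Entropy contraction.** Restricting the integral to $u\ge xm$ gives $Z_m(\lambda)\ge e^{-xm}(1+x^{1-a})^m$. A small constant $x$ therefore gives $\log Z_m(\lambda)\ge cm$.

Let $t$ be the number of free blocks after $s$ random deletions, and put $y=m(s/k)^r$. Then $\mathbb Et\le y$ and $\mathbb Et^2\le y+y^2$. Since $1<1/a<2$, Hölder's inequality gives $\mathbb Et^{1/a}\le y(1+y)^{1/a-1}\le y+y^{1/a}$. Using $\lambda\le1$,
$$\mathbb E\big[t\lambda+(t\lambda)^{1/a}\big]\le2m^a(s/k)^r+m(s/k)^\eta\le Cm(s/k)^\eta\Delta^{\eta-r}.\tag{6}$$
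For the density $f$ of the point mass at $\sigma=0$, we have $H_k(f)=\log Z_m(\lambda)$ and $H_s(f)=\mathbb E\log Z_t(\lambda)$. Lemma 6 and (6) give the bound on $\kappa_s$.

**Modified log-Sobolev constant.** Since $\rho_s\le2$, we may assume that $m$ is large. Let $\nu=\pi_{1/m}$. Lemma 6 shows that $Z_m(1/m)$ and $\mathbb E_\nu|\sigma|$ are $O(1)$. The density of $\nu$ is
$$f(\sigma)=m^{-a|\sigma|}Z_m(\lambda)/Z_m(1/m),$$
so $H_k(f)\ge cm-O(\log m)$.

One step of the walk increases $|\sigma|$ by at most the resampled value of $N$, so $\mathcal E_s(f,\log f)\le\log m\cdot\mathbb EN$. Here $b\le|\sigma|$, and $t$ is independent of the starting point $\sigma\sim\nu$. Lemma 6 and (6) give the bound on $\rho_s$.

**Spectral gap.** Fix a link of rank $j$ with $t\ge1$ and a function $f$ on it. Let $G(u)=\mathbb E[f\mid u]$. Then $G'(u)=(1-a)u^{-1}\operatorname{Cov}(f,N\mid u)$. Cauchy–Schwarz and direct differentiation give
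$$G'(u)^2\le\frac{(1-a)^2tp(u)}{u^2}\operatorname{Var}(f\mid u),\qquad W''(u)\ge\frac{a(1-a)tp(u)}{u^2}.$$
For a strictly convex potential $W$, the Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}G\le\mathbb E[G'^2/W'']$. Hence $\operatorname{Var}f\le a^{-1}\mathbb E\operatorname{Var}(f\mid u)$.

Now pin all but $s$ random elements of the link. Each free block stays free with probability $\binom sr/\binom jr$. Given $u$, expand $f$ in the orthonormal product basis. A nonconstant term contributes fully to the conditional variance whenever one of its bits stays free. So the expected variance given $u$ and the pinning is at least $\binom sr\binom jr^{-1}\mathbb E\operatorname{Var}(f\mid u)$. Forgetting $u$ can only increase it. Thus $\operatorname{gap}_s\ge a\binom sr/\binom jr\ge c(s/j)^r$. ∎

## 4 Spectral gaps for non-integer exponents

**Lemma 7.** There is $\xi_0=\xi_0(\alpha)>0$ such that, for every $\alpha$-FLC distribution of any rank $k$ and every $f$,
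$$\mathbb E\,V_{\mathrm{Bin}(k,1/2)}(f)\ge(1+\xi_0)2^{-\eta}V_k(f).$$

*Proof.* Normalize $V_k(f)=1$. For $T\subseteq[k]$, define the following vectors in $L^2$:
$$F_T=f-\mathbb E[f\mid X_l:l\notin T],\qquad(\mathsf NF)_T=\sum_{i\in T}(F_T-F_{T-i}),\qquad R=\eta F-\mathsf NF.$$
Then $\|F_T\|^2=V_{|T|}(f)$. Since $F_T-F_{T-i}\perp F_{T-i}$,
$$A_T:=\langle F_T,(\mathsf NF)_T\rangle=\sum_{i\in T}\|F_T-F_{T-i}\|^2=\sum_{i\in T}\big(\|F_T\|^2-\|F_{T-i}\|^2\big).$$

Condition on $(X_l)_{l\notin T}$. By exchangeability, $F_T-F_{T-i}$ is the same mean-zero function of $X_i$ for every $i\in T$. Applying (3) in the link gives $\|(\mathsf NF)_T\|^2\le\eta A_T$. Therefore
$$\|R_T\|^2\le\eta\big(\eta\|F_T\|^2-A_T\big).\tag{7}$$

Write $\|F\|_x^2=\mathbb E\|F_T\|^2$, where $T$ contains each index independently with probability $x$. Put $v(x)=\|F\|_x^2$. Differentiating gives $xv'(x)=\mathbb EA_T$, so (7) yields
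$$\|R\|_x^2\le-\eta x^{\eta+1}\big(x^{-\eta}v(x)\big)'.$$
Thus $x^{-\eta}v(x)$ is nonincreasing, and $v(1/2)=(1+\xi)2^{-\eta}$ with $\xi\ge0$. We must bound $\xi$ from below, so assume $\xi\le1$. We have
$$v(x)=x^\eta+O(\xi)\ \text{ on }[1/2,1],\qquad\int_{1/2}^1\|R\|_x^2\,dx\le\eta\xi.\tag{8}$$

Let $(Q_uF)_W=\mathbb EF_T$, where $T$ keeps each index of $W$ independently with probability $u$. The same differentiation gives $u\,\partial_uQ_uF=Q_u\mathsf NF$. Hence
$$\partial_u(u^{-\eta}Q_uF)=-u^{-\eta-1}Q_uR.$$
Take $u\in[1/2,1]$ and $w=1/(2u)$. Jensen's inequality gives $\|Q_yR\|_w\le\|R\|_{yw}$, so by (8),
$$\|u^{-\eta}Q_uF-F\|_w\le2^{\eta+1}\int_u^1\|R\|_{yw}\,dy=O(\sqrt\xi).$$
Consequently $\|Q_uF\|_w^2=u^{2\eta}w^\eta+O(\sqrt\xi)=(u/2)^\eta+O(\sqrt\xi)$.

On the other hand, $\|Q_uF\|_w^2=\mathbb E\langle F_T,F_{T'}\rangle$, where $T,T'$ are independent thinnings of the same $W$. These are uniform subsets of $[k]$ with coordinatewise correlation $z=2u-1$. The Fourier–Walsh expansion of $T\mapsto F_T$ gives
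$$\sum_{S\subseteq[k]}z^{|S|}\|\widehat F(S)\|^2=\Big(\frac{1+z}4\Big)^\eta+O(\sqrt\xi)\qquad(0\le z\le1).$$

Take the $(r+2)$nd forward difference at $0$ with step $1/(r+2)$. On the left it is nonnegative. For $((1+z)/4)^\eta$ it is a negative constant, because $\eta(\eta-1)\cdots(\eta-r-1)<0$. Hence $\xi\ge\xi_0(\alpha)$. ∎

*Proof of Proposition 3.* Let $\gamma=\max\{r,\ \eta-\log_2(1+\xi_0)\}$. Averaging Lemma 7 over links gives $\mathbb EV_{\mathrm{Bin}(j,1/2)}\ge2^{-\gamma}V_j$ for every $j$. Choose $d$ with $s/2<2^{-d}k\le s$, and let $J\sim\mathrm{Bin}(k,2^{-d})$. Iterating $d$ times gives $\mathbb EV_J\ge c(s/k)^\gamma V_k$.

By (7), $V_{j-1}\ge(1-\eta/j)V_j$. Since $V_j$ is nondecreasing in $j$ and $s+1>\eta$, we get $V_j\le C(1+(j/s)^\eta)V_s$ for all $j$. Finally, $\mathbb Ee^{J/s}\le e^{e-1}$, so $\mathbb EV_J\le CV_s$. ∎

## 5 From spectral gaps to entropy contraction

### 5.1 Entropic independence for rare elements

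In this subsection, $\mu$ is $\alpha$-FLC of arbitrary rank $j\ge1$.

**Lemma 8.** There is $c_0=c_0(\alpha)\in(0,1/2)$ with the following property. If $w_i\ge1$ for $i\in B$ and $\sum_{i\in B}p_iw_i^r\le c_0$, then $\mathbb E\prod_{i\in X\cap B}w_i\le2$.

*Proof.* Put $d=r+1-\eta$, $c_0=d^2/(16r)$ and $N=|X\cap B|$. For $t\in(0,1]$, let $\mathbb E_t$ denote expectation under the external field $tw_i$ on $B$. Its normalizing constant is at least $\mathbb P[N=0]\ge1/2$.

When $1\le N\le r$, the AM–GM inequality gives $N\prod_{X\cap B}w_i\le\sum_{X\cap B}w_i^r$. Hence $\mathbb E_t[N;N\le r]\le2c_0$.

Put $x(t)=\mathbb E_tN$. By (3), $\mathbb E_tN^2\le\eta x+x^2$. Also $N^2\ge(r+1)N-rN\mathbf 1_{N\le r}$. Together these give
$$d\,x\le x^2+2rc_0,$$
which fails at $x=d/2$. Since $x$ is continuous and $x(0+)=0$, we have $x(1)<1/2$. So $\mathbb P_1[N=0]\ge1/2$, and the expectation in the lemma equals $\mathbb P[N=0]/\mathbb P_1[N=0]\le2$. ∎

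**Lemma 9.** If $\|\varphi\|_\infty\le M$ and $Q=\sum_lp_l\varphi_l^2$, then for every $i$,
$$\big|\mathbb E[\varphi(X)\mid i\in X]-\mathbb E\varphi(X)\big|\le2\sqrt{\eta Q}+2\eta M.$$

*Proof.* Assume $p_i<1$. Let $p^+$ and $p^-$ be the marginal vectors given $i\in X$ and $i\notin X$. The equal mixture of these two conditional laws is obtained from $\mu$ by an external field. Applying (3) to it gives, for every $\psi$,
$$\langle\psi,p^+-p^-\rangle^2\le2\eta\sum_l\psi_l^2(p_l^++p_l^-).$$
Since $p^+-p=(1-p_i)(p^+-p^-)$ and $(1-p_i)p^-\le p$, the same inequality holds with $p$ in place of $p^-$.

Take $\psi_l=|\varphi_l|\operatorname{sign}(p_l^+-p_l)$. Then $x=\sum_l|\varphi_l||p_l^+-p_l|$ satisfies $x^2\le2\eta(2Q+Mx)$, which gives the claim. ∎

Let $\nu\ll\mu$ have marginals $q_i$. Put $L=\mathrm{KL}(\nu\|\mu)$, $z_i=q_i/p_i$ and $D_S=\sum_{i\in S}p_ih(z_i)$. Entropic independence [AJKPV21, Theorem 4] states that
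$$D:=D_{[n]}=\sum_iq_i\log z_i\le\eta L.$$
We sharpen this in two ways.

**Lemma 10.**

(i) $D\le rL+Cj\log(2j)$.

(ii) Fix $b\in(\alpha,1/r)$ and $\varepsilon\in(0,1/2)$. If $L\ge L_0(\alpha,b,\varepsilon)$, then with $U=\{i:\log z_i\ge\varepsilon L\}$,
$$\alpha D+(b-\alpha)D_U\le(1+4\varepsilon)L.$$

*Proof.* (i) Apply Lemma 8 with $B=\{i:z_i\ge j/c_0\}$ and $w_i=(c_0z_i/j)^{1/r}$. By (5),
$$L+\log2\ge\sum_{i\in B}q_i\log w_i\ge\frac1r\sum_{i}q_i\log\frac{c_0z_i}j=\frac{D-j\log(j/c_0)}r.$$

(ii) Choose constants $\varepsilon=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_{\lceil1/\varepsilon\rceil}>0$, each sufficiently small in terms of its predecessor and $\alpha,b,\varepsilon$. Since $\alpha D\le L$, there is an $l$ such that the elements with
$$M:=\varepsilon_{l+1}L<\log z_i<\varepsilon_lL=:M'$$
contribute at most $\varepsilon L$ to $\alpha D$. Put $S=\{i:\log z_i\le M\}$ and $B=\{i:\log z_i\ge M'\}\supseteq U$.

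Define $\varphi_i=\log((1-\varepsilon)z_i+\varepsilon)$ on $S$, and $\varphi_i=0$ elsewhere. For large $L$ we have $M\ge1$ and $\|\varphi\|_\infty\le M$. Comparing the two sides at $z_i=0$, near $z_i=1$ and as $z_i\to\infty$ shows that
$$e^{|\varphi_i|}-1-|\varphi_i|\le C_\varepsilon h(z_i).\tag{9}$$
In particular $\varphi_i^2\le2C_\varepsilon h(z_i)$.

For $0\le t\le t_*:=(1-\varepsilon)\alpha$, let $\mu_t\propto e^{t\varphi(X)}\mu$. Denote its marginals by $p_i(t)$, and let $Q_t=\sum_ip_i(t)\varphi_i^2$. We first show that the elements of $B$ remain rare under $\mu_{t_*}$.

Put $\lambda=\varepsilon\alpha/M$ and $\psi_i=\eta(t\varphi_i+\lambda\varphi_i^2)$, so that $|\psi_i|\le|\varphi_i|$. Jensen's inequality, (4) and (9) give
$$\begin{aligned}\lambda Q_t&\le\log\mathbb E_\mu e^{\alpha\psi(X)}-\log\mathbb E_\mu e^{t\varphi(X)}\\&\le\alpha\sum_ip_i(e^{\psi_i}-1)-t\sum_ip_i\varphi_i\\&=\alpha\sum_ip_i(e^{\psi_i}-1-\psi_i)+\lambda\sum_ip_i\varphi_i^2=O_\varepsilon(L).\end{aligned}$$
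So $Q_t=O_\varepsilon(ML)$. The derivative of $\log p_i(t)$ is the difference of means bounded in Lemma 9, taken under $\mu_t$. By the choice of $\varepsilon_{l+1}$,
$$\log\frac{p_i(t_*)}{p_i}\le O_\varepsilon\big(\sqrt{ML}+M\big)\le\frac{(1-br)M'}2.$$
For large $L$ we also have $\sum_Bq_i\le D_B\le\eta L$. Hence
$$\sum_{i\in B}p_i(t_*)z_i^{br}\le e^{-(1-br)M'/2}\,\eta L\le c_0.$$

Lemma 8 for $\mu_{t_*}$, followed by (4) and convexity of the exponential, now gives
$$\log\mathbb E_\mu\Big[e^{t_*\varphi(X)}\prod_{i\in X\cap B}z_i^b\Big]\le\log2+t_*\sum_ip_i(e^{\varphi_i}-1).$$
On $S$ we have $\varphi_i\ge(1-\varepsilon)\log z_i$ and $e^{\varphi_i}-1=(1-\varepsilon)(z_i-1)$. On $B$ we have $q_i\log z_i\ge p_ih(z_i)$. Thus (5) yields
$$L+\log2\ge(1-\varepsilon)^2\alpha D_S+bD_B.$$
To finish, use $\alpha D_S\le L$ and $\log2\le\varepsilon L$, and add back the omitted elements. ∎

### 5.2 Pinning inside a small set

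**Lemma 11.** Let $\mu$ be $\alpha$-FLC of rank $j$, and let $A$ be an event with $\mu(A)=e^{-L}$. Let $i$ be a uniform element of a sample from $\mu(\cdot\mid A)$, and put $L'=-\log\mu(A\mid i\in X)$.

(i) $\mathbb EL'\ge(1-r/j)L-C\log(2j)$.

(ii) Fix $\beta\in(r\alpha,1)$ and $\varepsilon>0$. If $L\ge L_0(\alpha,\beta,\varepsilon)$, then
$$\mathbb E(L')^\beta\ge\Big(1-\frac{\beta\eta+\varepsilon}j\Big)L^\beta.$$

*Proof.* Take $\nu=\mu(\cdot\mid A)$, so that $\mathrm{KL}(\nu\|\mu)=L$. Element $i$ is chosen with probability $q_i/j$, and then $L'=L-\log z_i$. Part (i) follows from Lemma 10(i).

For (ii), put $y_i=(\log z_i)/L\le1$. We use
$$(1-y)^\beta\ge1-\beta y-(1-\beta)y^2\qquad(y\le1).$$
This follows from the binomial series for $y\ge0$, and from Taylor's theorem for $y<0$.

Let $U$ be as in Lemma 10. Outside $U$ we have $z_i\log^2z_i\le C(1+\varepsilon L)h(z_i)$. On $U$, for large $L$, we have $q_iy_i^2\le q_iy_i\le(1+\varepsilon)p_ih(z_i)/L$. So $\sum_iq_iy_i^2\le D_U/L+O(\varepsilon)$, and
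$$j\Big(1-\frac{\mathbb E(L')^\beta}{L^\beta}\Big)\le\frac{\beta D+(1-\beta)D_U}L+O(\varepsilon).$$
Lemma 10(ii) with $b=\alpha/\beta$, multiplied by $\beta\eta$, bounds the right side by $\beta\eta+O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. ∎

### 5.3 Proof of Theorem 2

Constants may now depend on $\gamma$ and $\varepsilon$. By (1), we may assume that $k$ is large, $s<k^{1-\alpha}$ and $\gamma<\eta$. Raising $\gamma$ by $\varepsilon$ preserves the hypothesis and changes the conclusion by a factor of at most $k^\varepsilon$. So we may also assume $r<\gamma<\gamma+\varepsilon<\eta$. Set
$$\beta=\alpha\gamma,\qquad\ell=\log^2k,\qquad t_0=e^\ell,\qquad\Phi(L)=\max\{L^\beta,\ (k\ell)^{\beta-1}L\},$$
$$w_j=\prod_{i=s+1}^j\Big(1-\frac{\gamma+\varepsilon}i\Big)=\Theta\big((s/j)^{\gamma+\varepsilon}\big),\qquad\omega=w_k(k\ell)^{\beta-1}.$$
Note that $\omega\ge k^{-O(1)}$, while $t_0$ grows faster than any power of $k$.

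**Step 1: a single set.** Let $A$ be an event. Write $\mathbb P_A,\mathbb E_A$ for the law of the ordered sample conditioned on $A$. Put $L_j=-\log\mu(A\mid\mathcal F_j)$, and suppose $L_k\ge\ell$. Whenever $j>s$ and $L_j\ge\ell$,
$$\mathbb E_A[w_{j-1}\Phi(L_{j-1})\mid\mathcal F_j]\ge w_j\Phi(L_j).$$
If $L_j\le k\ell$, this is Lemma 11(ii). If $L_j>k\ell$, it follows from Lemma 11(i), since then $j\log(2j)=o(L_j)$.

Run $j$ downward from $k$, and stop at the first index $\tau$ with $L_\tau<\ell$ or $\tau=s$. Let $\mathcal J=\{\min(2^is,k):i\ge1\}$. There are two cases.

- If $L_\tau\ge\ell$, then $\tau=s$ and $w_\tau\Phi(L_\tau)\le L_s$.
- If $L_\tau<\ell$, then some $J\in\mathcal J$ lies in $(\tau,2\tau]$. For this $J$ we have $L_J\ge\ell$ and $w_\tau\Phi(L_\tau)\le C\ell(s/J)^\gamma$.

Optional stopping gives
$$\omega L_k\le\mathbb E_A[L_s;L_s\ge\ell]+C\ell\sum_{J\in\mathcal J}(s/J)^\gamma\,\mathbb P_A[L_J\ge\ell].\tag{10}$$
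Also $\mathbb P_A[L_s\ge y]\le e^{L_k-y}$ for every $y$, so
$$\mathbb E_A[L_s;L_s>2L_k]\le3L_k/t_0.\tag{11}$$

**Step 2: level sets.** Let $f\ge0$ have mean one, and write $H_j=H_j(f)$. The hypothesis and (2) give
$$V_j(\sqrt f)\le K(j/s)^\gamma H_s\qquad(s\le j\le k).\tag{12}$$

For $t\ge t_0$, put $m_j(t)=\mu(f>t\mid\mathcal F_j)$. Whenever $A=\{f>t\}$ has positive measure, Markov's inequality gives $L_k\ge\log t$, so Step 1 applies. On the event $L_s\le2L_k$,
$$\frac{\log t}{L_k}L_s\le\min\{L_s,2\log t\}.$$
Multiply (10) by $\mu(A)(\log t)/L_k$ and integrate over $t$. The contribution of (11) is absorbed into the left side, leaving
$$\frac\omega2\int_{t_0}^\infty\mu(f>t)\log t\,dt\le I+C\ell\sum_{J\in\mathcal J}(s/J)^\gamma I_J,\tag{13}$$
where
$$I_j=\mathbb E\int_{t_0}^\infty m_j\mathbf 1_{m_j\le1/t_0}\,dt,\qquad I=\mathbb E\int_{t_0}^\infty m_s\min\Big\{\log\frac1{m_s},\,2\log t\Big\}\mathbf 1_{m_s\le1/t_0}\,dt.$$

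**Step 3: bounding the integrals.** Let $G_j=\{f_j>t_0/4\}$. Since $x\le h(x)$ for $x\ge e^2$,
$$\mathbb E[f_j;G_j]\le\mathbb Eh(f_j)\le H_k.$$

In $I_j$, the range $t_0<t\le4f_j$ is empty off $G_j$, so it contributes at most $4H_k/t_0$. The range $t>4f_j$ contributes at most $\mathbb E(f-4f_j)_+\le4\mathbb E(\sqrt f-\sqrt{f_j})^2$. By (2) and (12),
$$I_j\le8K(j/s)^\gamma H_s+4H_k/t_0.\tag{14}$$

In $I$, the range $t\le4f_s$ likewise contributes at most $4\ell H_k/t_0$. On the remaining range put $x=t/f_s>4$. There are three cases.

- Off $G_s$, we have $2\log t\le2\ell+2\log x$.
- On $G_s$, if $m_s\ge t_0^{-1}x^{-3}$, then $\log(1/m_s)\le\ell+3\log x$.
- On $G_s$, if $m_s<t_0^{-1}x^{-3}$, then $m_s\log(1/m_s)\le\sqrt{m_s}\le t_0^{-1/2}x^{-3/2}$. This integrates over $t$ to at most $t_0^{-1/2}f_s$.

In the first two cases the integrand is at most $C\ell\,m_s\log x$. Since $h'=\log$,
$$\mathbb E\int_{f_s}^\infty m_s(t)\log(t/f_s)\,dt=\mathbb E[f_sh(f/f_s);f>f_s]\le H_s.$$
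Therefore
$$I\le C\ell H_s+Ct_0^{-1/2}H_k.\tag{15}$$

**Step 4: conclusion.** We have
$$H_k=\mathbb Eh(\min\{f,t_0\})+\int_{t_0}^\infty\mu(f>t)\log t\,dt.$$
On $[0,t_0]$, $h(x)\le C\ell(\sqrt x-1)^2$. By (2) and (12), the first term is thus at most $C\ell K(k/s)^\gamma H_s\le C\ell KH_s/\omega$. Bounding the second term by (13)–(15), with $|\mathcal J|=O(\log k)$, gives
$$H_k\le\frac{C\log^3k}\omega\big(KH_s+t_0^{-1/2}H_k\big).$$
For large $k$, the coefficient of $H_k$ on the right is at most $1/2$. Hence
$$\kappa_s\ge cK^{-1}k^{-2\varepsilon}(s/k)^\gamma k^{\alpha\gamma-1}=cK^{-1}k^{-2\varepsilon}(s/k)^\eta\Delta^{\eta-\gamma}.$$
Since $\varepsilon$ was arbitrary, this proves Theorem 2. Together with Proposition 3, it gives Theorem 1(b) with $\delta=\eta-\gamma(\alpha)$. ∎

## Appendix: Example attaining the local-to-global bound

*Proof of Theorem 4.* By (1), it suffices to bound $\rho_s$ from above. Fix $\eta_0\in(r,\eta)$ and define
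$$\psi(j)=\prod_{i=j+1}^k(1-\eta_0/i)\quad(r\le j\le k),\qquad\psi(j)=0\quad(j<r).$$
Let $\mu(x)\propto e^{M\psi(|x|)}$ on $\{0,1\}^k$, homogenized by identifying $x$ with $\{(i,x_i):i\in[k]\}$. We let $M\to\infty$ with $k$ fixed.

**Entropic independence.** Consider a link with $j$ free coordinates and $b$ coordinates pinned to one. We must show that, for every $\nu$ on the link, the relative entropies of the $j$ marginals sum to at most $\eta$ times that of $\nu$. For $j\le r$, this follows from data processing.

For $j>r$, put $J=b+j$ and $d_l=\psi(J)-\psi(J-l)$. Then $d_1=\eta_0\psi(J)/J>0$, and $d_l>d_1$ for $l\ge2$. Since $\psi(i)/i$ is nondecreasing,
$$d_1/d_l\le\eta_0/l.\tag{16}$$
Let $m_T$ be the probability in the link that $T$ is the set of free zeros. Let $p$ be the probability that a given free coordinate is zero. Then $m_T\sim e^{-Md_{|T|}}$ and $p\sim e^{-Md_1}$.

Define $\Theta_m(y)=m\,h(1+y/m)$ for $y\ge-m$. It satisfies $\Theta_m(0)=\Theta_m'(0)=0$ and $\Theta_m''(y)=1/(m+y)$. Two applications of the monotone form of l'Hôpital's rule show that $y^2/\Theta_m(y)$ and, for $m'\ge m$, $\Theta_{m'}(y)/\Theta_m(y)$ are nondecreasing in $y$. Also $\Theta_m(1)\sim\log(1/m)$ as $m\to0$.

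Put $y_T=\nu(T)-m_T$. The relative entropy of $\nu$ is $\sum_T\Theta_{m_T}(y_T)$. With $y=\sum_{T\ni i}y_T$, that of its $i$th marginal is
$$\Theta_p(y)+\Theta_{1-p}(-y)\le\Theta_p(y)+\frac{y^2}{1-p}\le(1+o(1))\Theta_p(y).$$
Here and below, $o(1)$ is uniform in $\nu$.

Set $m_T'=p$ for singletons and $m_T'=p/M$ for $|T|\ge2$. Then $m'_T\ge m_T$ for large $M$, and $p':=\sum_{T\ni i}m_T'=(1+o(1))p$. Evaluating the monotone ratio at $-p$ gives $\Theta_p(y)\le(1+o(1))\Theta_{p'}(y)$. Convexity of $h$, the monotone ratio evaluated at $1$, and (16) give
$$\Theta_{p'}(y)\le\sum_{T\ni i}\Theta_{m_T'}(y_T)\le\sum_{T\ni i}\frac{\Theta_{m_T'}(1)}{\Theta_{m_T}(1)}\Theta_{m_T}(y_T)\le\sum_{T\ni i}\frac{\eta_0+o(1)}{|T|}\Theta_{m_T}(y_T).$$
Summing over $i$ shows that every link is $\eta$-entropically independent once $M$ is large.

**The modified log-Sobolev constant.** Let $\nu$ have independent Bernoulli$(\varepsilon)$ coordinates, and let $f=\nu/\mu$. Then $\log f(x)=M(1-\psi(|x|))+O_{k,\varepsilon}(1)$. One step of the walk raises $|x|$ by at most $s$, so
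$$\limsup_{M\to\infty}\rho_s\le\frac{\mathbb E_\nu\psi(\min\{|x|+s,k\})}{1-\mathbb E_\nu\psi(|x|)}.$$
As $\varepsilon\to0$, the right side tends to $\psi(s)$. Letting $\eta_0\uparrow\eta$ gives $\prod_{j=s+1}^k(1-\eta/j)$. ∎
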